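# A Short Proof of the Question Bound for Interactive Diverse Top-k Search on Balanced Datasets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithm *HDIA* finds a user's diverse top-$k$ set among $n$ tuples with $d$ scoring attributes by asking pairwise comparisons, in batches of constant size $\gamma$. Its main guarantee is $O(cd\log n)$ expected questions, where $c$ is a constant. The guarantee assumes correct answers, a uniformly random utility vector, and a *$c$-balanced* dataset. Balance means that no region of constant ranking takes more than a fraction $c/N$ of the utility space, where $N$ is the largest number of regions that $\binom n2$ hyper-planes can form. The existing proof relies on a lemma that is now known to be false.

We give a short proof under these assumptions, in two steps. First, an elementary volume argument bounds the expected number of questions by $\gamma+240cd^2(1+\ln n)$. Second, balance forces $d=O(c^2)$ unless there are only $O(cd)$ pairs to ask about. Hence *HDIA* asks $O(d\log n)$ expected questions for every constant $c$, uniformly in $d$. If $c$ and $d$ both grow, our bound exceeds $cd\log n$ by a factor of order $\min\{d,c^2\}$, which we do not remove.

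## 1 INTRODUCTION

Suppose that a buyer wants a shortlist of $k$ cars covering several brands, but cannot say how she trades price against horsepower. A database system can learn enough about her taste by repeatedly showing her two cars. This task is called *Interactive Learning for Diverse Top-k Set (problem IDT)* in [1]. The main theorem there, Theorem 5.3, says that algorithm *HDIA* solves it with $O(cd\log n)$ expected questions for a constant $c$. The proof defines $c$ by the balance condition above.

That proof has two limitations. First, it puts the comparison hyper-planes in general position, although the three comparisons among any three tuples are linearly dependent. Second, it equates the probability that a new hyper-plane cuts the user's region with the fraction of regions that it cuts. This step rests on Lemma 3 of [6], which is false [2, Remark 3.3]. Even if the final regions have equal sizes, the intermediate ones need not, and the user is more likely to lie in a large one.

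In this paper, we avoid estimating the sizes of intermediate regions. If the user's region touches a hyper-plane $h$, we move her utility vector a fraction $1/d$ of the way toward $h$. This changes volumes by at most a factor $e$, and the path crosses few other hyper-planes. The path must therefore pass through final regions that are long in the direction of $h$. Balance leaves little room for such regions.

**Contributions.** Assume correct answers, a uniform utility vector and a $c$-balanced instance that comparisons can solve.

- We prove that *HDIA* asks at most $\gamma+240cd^2(1+\ln n)$ expected questions (Theorem 5.4). The only geometric result cited is the classical count of the cells of an arrangement.
- With one application of the Blaschke–Santaló inequality, we deduce the bound $\gamma+O(c\min\{d,c^2\}\,d\log n)$ (Theorem 5.6). This is the guarantee of [1] for constant $c$. We do not prove the stronger reading in which one absolute constant multiplies $cd\log n$ for unbounded $c$ and $d$.
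- We show that the guarantee is false if balance is measured against the actual number of regions (Appendix A).

Section 2 reviews related work and Section 3 sets up the problem. Section 4 treats two attributes as a warm-up, Section 5 treats the general case, and Section 6 concludes.

## 2 RELATED WORK

**Interaction-based Learning.** Jamieson and Nowak [6] insert objects in random order and ask only the comparisons that earlier answers leave open. They claim $O(d\log n)$ expected questions for a uniformly random realizable ranking. Algorithm *HDIA* [1] orders the pairs at random instead, within the interactive framework of [10], and adapts their analysis.

Bodini [2] refutes the claim of [6] by showing that the coefficient of $\log n$ can grow like $d^{3/2}$. He also proves logarithmic upper bounds for independently sampled objects, and finds the exact coefficients through Poisson limits. Those results concern a different algorithm and a different distribution of users, so they neither prove nor refute the theorem of [1].

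**Random Sampling in Geometry.** The cells that touch a hyper-plane form its *zone*. The zone theorem [4] bounds their combinatorial complexity in fixed dimension, whereas we bound their volume directly. Deleting a random member of a sample is the backwards analysis of [3, 9], which we use in the style of the sampling lemma of [5]. Lexicographic tie-breaking comes from the same literature. Shrinking by $1-1/d$ and the polarity estimate in Lemma 5.5 are standard in convex geometry.

Compared with the argument in [1], ours needs no general position, no case analysis of binomial ratios, and no transfer from equal to unequal regions. We know of no earlier valid proof of the theorem.

## 3 PROBLEM DEFINITION

### 3.1 Problem IDT

**Data and Utility.** There are $n\ge2$ tuples $p_1,\dots,p_n\in(0,1]^d$, where $d\ge2$. The user has a vector $u$ in the *utility space*
$$\mathcal U=\Big\{u\in\mathbb R^d: u[i]\ge0,\ \sum_i u[i]=1\Big\}.$$
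A question presents $p_i$ and $p_j$, and the user correctly reports which of $u\cdot p_i$ and $u\cdot p_j$ is larger.

All geometry takes place in the $(d-1)$-dimensional affine hull of $\mathcal U$. Let $\mu$ be volume in this hull, scaled so that $\mu(\mathcal U)=1$.

**Partitions.** Each pair of tuples gives a hyper-plane $\{u:u\cdot(p_i-p_j)=0\}$. If this set is empty or the whole hull, the pair divides nothing, and we substitute any hyper-plane missing $\mathcal U$. Let $\mathcal H$ be the family of these $\eta=\binom n2$ hyper-planes, with repetitions allowed.

For $S\subseteq\mathcal H$, the *$S$-cells* are the open convex pieces into which $S$ divides the interior of $\mathcal U$. The $\mathcal H$-cells are called *partitions*. The ranking of the tuples is constant on each partition.

**Diversity Model.** A set of $k$ tuples is *feasible* if it has between $l_j$ and $b_j$ members in each given group $\mathcal G_j$. Problem IDT asks for a feasible set of largest total utility.

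Vectors in the same partition give the same answers. The problem is therefore solvable only if, for each partition, one feasible set is optimal throughout it. We consider such *solvable* instances. Every feasible instance with disjoint groups is solvable: take the best $l_j$ tuples of each group, and fill the remaining places with the best tuples that are among the best $b_j$ of their group. This choice depends only on the ranking.

**Algorithm HDIA.** The algorithm puts $\mathcal H$ in uniformly random order, independently of $u$, and splits it into batches of size $\gamma$. It keeps a closed range $\mathcal R$, initially $\mathcal U$. While some hyper-plane of the current batch passes through the interior of $\mathcal R$, it asks one such comparison and keeps the reported side. It then moves to the next batch.

The algorithm stops when one feasible set is optimal at all extreme points of $\mathcal R$, and returns that set. In [1], a decision tree chooses the questions within a batch. Our proof covers every such rule. Let $Q$ be the number of questions asked.

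**Balance.** It is classical that $\eta$ hyper-planes divide $\mathbb R^j$ into at most
$$N_j(\eta)=\sum_{i=0}^j\binom\eta i$$
cells [7, Section 6.1]. Following Appendix C of [1], we call the dataset *$c$-balanced* if every partition $\Theta$ satisfies
$$\mu(\Theta)\le c/N_{d-1}(\eta).$$
Necessarily $c\ge1$.

### 3.2 Problem Characteristics

**Lemma 3.1.** *On a solvable instance, if $u$ lies in a partition, then* HDIA *returns a feasible set that is optimal for $u$.*

*Proof.* Total utility is linear in $u$, so a set optimal at all extreme points of $\mathcal R$ is optimal on $\mathcal R$, which contains $u$. If the last batch is completed, then $\mathcal R$ is the closure of a partition. The stopping condition then holds by solvability and continuity. □

Call $h\in\mathcal H$ *fresh* if it meets the $S$-cell containing $u$, where $S$ consists of the hyper-planes preceding $h$.

**Lemma 3.2.** *For every $u$ in a partition, $\mathbb E[Q]\le\gamma+\sum_{h\in\mathcal H}\Pr[h\text{ is fresh}]$.*

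*Proof.* Let $q_r$ be the probability that the $(r+1)$-st hyper-plane is fresh. By symmetry, each later hyper-plane meets the user's cell for the first $r$ hyper-planes with the same probability. Since cells only shrink, $q_r$ is non-increasing.

The first batch costs at most $\gamma$ questions. For $v\ge1$, the batch following the first $v\gamma$ hyper-planes has expected cost at most
$$\gamma q_{v\gamma}\le q_{(v-1)\gamma+1}+\dots+q_{v\gamma}.$$
Sum over the batches. □

The next lemma is the only consequence of balance that we need.

**Lemma 3.3.** *In a $c$-balanced dataset, the partitions meeting any given hyper-plane have total volume at most $2cd/\eta$.*

*Proof.* These partitions meet distinct cells of the arrangement induced on that hyper-plane, so there are at most $N_{d-2}(\eta)$ of them. Summing the identity $\eta\binom\eta{j-1}=j\binom\eta j+(j-1)\binom\eta{j-1}$ over $1\le j\le d-1$ gives $\eta N_{d-2}(\eta)\le2dN_{d-1}(\eta)$. □

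## 4 SPECIAL CASE OF IDT

When $d=2$, the utility space is a segment and the hyper-planes are points. On either side of $u$, the $j$-th nearest point is fresh only if it precedes the $j-1$ nearer ones. This has probability $1/j$, so Lemma 3.2 gives $\mathbb E[Q]\le\gamma+2(1+\ln\eta)$.

Here a single path leads from $u$ to $h$, and we count the hyper-planes crossing it. In higher dimensions there are many paths, and we must choose one whose crossings can be counted.

## 5 GENERAL CASE OF IDT

From now on, $u$ is uniform in $\mathcal U$. Almost surely it lies in a partition.

### 5.1 Analysis of Algorithm HDIA

Fix $h\in\mathcal H$ meeting the interior of $\mathcal U$, since other hyper-planes are never fresh. For $S\subseteq\mathcal H\setminus\{h\}$, let $Z(S)$ be the union of the $S$-cells whose closures meet $h$. Let $S_r$ consist of the first $r$ members of $\mathcal H\setminus\{h\}$ in the random order, and put
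$$z_r=\mathbb E\,\mu(Z(S_r)).$$
The sequence $z_r$ is non-increasing. The position of $h$ is uniform and independent of the order of the others, so
$$\Pr[h\text{ is fresh}]\le\frac1\eta\sum_{r=0}^{\eta-1}z_r.\tag{1}$$

For an $S$-cell $\sigma\subseteq Z(S)$, let its *anchor* $x_\sigma$ be the lexicographically smallest point of $\overline\sigma\cap h$. The *path* of a point $u\in\sigma$ is
$$u_s=(1-s)u+sx_\sigma,\qquad 0\le s\le1/d.$$
For fixed $s$, the map $u\mapsto u_s$ sends each such cell into itself and scales volume by $(1-s)^{d-1}\ge1/e$. Thus, for every measurable $W\subseteq\mathcal U$,
$$\mu\{u\in Z(S):u_s\in W\}\le e\,\mu(W).\tag{2}$$

Three challenges remain: counting the hyper-planes that cross a path, relating this count to the partitions, and applying balance.

**Challenge 1.** For $u\in Z(S)$, let $K_S(u)$ be the number of hyper-planes of $\mathcal H$ that strictly separate $u$ from $u_{1/d}$. None of them lies in $S\cup\{h\}$.

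**Lemma 5.1.** *For $0\le r\le\eta-1$,*
$$\mathbb E\int_{Z(S_r)}(K_{S_r}+1)\,d\mu\le\frac{e\eta}{r+1}\,z_r.$$

*Proof.* If $r=\eta-1$, then $K_{S_r}=0$, so assume $r<\eta-1$. For $g\in T\subseteq\mathcal H\setminus\{h\}$, let $B(T,g)$ be the set of $u\in Z(T\setminus\{g\})$ such that $g$ strictly separates the ends of the path of $u$. Here the path is taken with respect to $T\setminus\{g\}$. We claim that
$$\sum_{g\in T}\mu(B(T,g))\le e\,\mu(Z(T)).\tag{3}$$

Take $u\in B(T,g)$. Let $\sigma$ be its $(T\setminus\{g\})$-cell, and let $\tau\subseteq\sigma$ be the $T$-cell containing $u_{1/d}$. The segment from $u$ to $x_\sigma$ has already crossed $g$ when it reaches $u_{1/d}$, so $x_\sigma\in\overline\tau$. Hence $\tau\subseteq Z(T)$ and $x_\tau=x_\sigma$. It follows that $u$ lies in
$$\tau^*=x_\tau+\tfrac d{d-1}(\tau-x_\tau),\qquad\text{where }\mu(\tau^*)\le e\,\mu(\tau).$$
The pair $(u,\tau)$ determines $g$, because $g$ is the only member of $T$ separating $u$ from $\tau$. Therefore $\sum_g\mathbf 1_{B(T,g)}\le\sum_\tau\mathbf 1_{\tau^*}$, where $\tau$ ranges over the $T$-cells in $Z(T)$. Integrating gives (3).

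Let $g$ be the last member of $S_{r+1}$. Given $S_r$, it is uniform among the $\eta-1-r$ remaining hyper-planes. Given the set $S_{r+1}$, it is uniform among $r+1$ hyper-planes. So (3) yields
$$\mathbb E\int_{Z(S_r)}K_{S_r}\,d\mu=(\eta-1-r)\,\mathbb E\,\mu(B(S_{r+1},g))\le\frac{\eta-1-r}{r+1}\,e\,z_{r+1}.$$
Add $z_r$ and use $z_{r+1}\le z_r$. □

**Challenge 2.** Let $t(y)$ be the distance from $y$ to $h$, scaled so that its maximum on $\mathcal U$ is $1$. Define the *spread* of a partition $\Theta$ by
$$\omega(\Theta)=1-\frac{\inf_\Theta t}{\sup_\Theta t},$$
and write $\omega(u)$ for the spread of the partition containing $u$.

**Lemma 5.2.** $\Pr[h\text{ is fresh}]\le4e^2d\;\mathbb E[\omega(u)]$.

*Proof.* For $\varepsilon>0$, let $W_\varepsilon$ be the union of the partitions with spread greater than $\varepsilon$. Consider the path of a point $u\in Z(S)$ that lies in a partition, and regard $s$ as time.

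The path visits at most $K_S(u)+1$ partitions, and $t(u_s)=(1-s)t(u)$. If it is in $\Theta$ at times $s<s'$, then
$$\omega(\Theta)\ge1-\frac{1-s'}{1-s}\ge s'-s.$$
Thus it spends time at most $\varepsilon(K_S(u)+1)$ outside $W_\varepsilon$, out of a total of $1/d$. Integrating over $u$ and using (2),
$$\frac1d\,\mu(Z(S))\le\varepsilon\int_{Z(S)}(K_S+1)\,d\mu+\frac ed\,\mu(W_\varepsilon).$$

Take $S=S_r$ and $\varepsilon=\varepsilon_r=(r+1)/(2ed\eta)$. By Lemma 5.1, the first term on the right has expectation at most $z_r/(2d)$. Hence
$$z_r\le2e\,\mu(W_{\varepsilon_r}).$$
A point $u$ belongs to at most $2ed\eta\,\omega(u)$ of the sets $W_{\varepsilon_r}$. Summing over $r$ and applying (1) finishes the proof. □

**Challenge 3.** Balance limits the average spread.

**Lemma 5.3.** *In a $c$-balanced dataset, $\mathbb E[\omega(u)]\le\dfrac{4cd}{\eta}(2+\ln\eta)$.*

*Proof.* First, the slab $\{y\in\mathcal U:t(y)\le1/\eta\}$ has volume at most $2d/\eta$. This is trivial for $\eta\le2$. Otherwise, write $t=|\ell|$, where $\ell$ is affine and equals $1$ at some vertex of $\mathcal U$. Shrinking toward this vertex by the factor $1-2/\eta$ maps $\mathcal U\cap\{\ell\ge-1/\eta\}$ into $\mathcal U\cap\{\ell>1/\eta\}$. So the slab has volume at most $1-(1-2/\eta)^{d-1}\le2d/\eta$.

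Partitions inside the slab have spread at most $1$. For any other partition, put $a=\inf_\Theta t$ and $b=\sup_\Theta t>1/\eta$. Then
$$\omega(\Theta)=\frac{b-a}{b}\le\int_a^b\frac{d\lambda}{\max\{\lambda,1/\eta\}}.$$
For $a<\lambda<b$, this partition meets $\{t=\lambda\}$, which is a pair of hyper-planes. Lemma 3.3 therefore gives
$$\mathbb E[\omega(u)]\le\frac{2d}\eta+\frac{4cd}\eta\int_0^1\frac{d\lambda}{\max\{\lambda,1/\eta\}}=\frac{2d}\eta+\frac{4cd}\eta(1+\ln\eta).$$
Since $c\ge1$, the lemma follows. □

**Summary and Analysis.** The three lemmas combine as follows.

**Theorem 5.4.** *On a solvable $c$-balanced instance with $u$ uniform in $\mathcal U$, algorithm* HDIA *solves problem IDT almost surely, and*
$$\mathbb E[Q]\le\gamma+240\,c\,d^2(1+\ln n).$$

*Proof.* Correctness is Lemma 3.1. By Lemmas 5.2 and 5.3, each of the $\eta$ hyper-planes is fresh with probability at most $16e^2cd^2(2+\ln\eta)/\eta$. Apply Lemma 3.2, with $\ln\eta\le2\ln n$ and $32e^2<240$. □

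For comparison, the calculation in [1] arrives at $4c\alpha d\gamma\log_2n$, where $\alpha\in[1,d-1]$ is then treated as a constant. Theorem 5.4 has the order of this expression at $\alpha=d-1$, with $\gamma$ entering only additively.

### 5.2 The Dependence on d

We now show that the extra factor $d$ can be absorbed into the constant $c$. The reason is that a convex set of given volume is wide in a random direction, while Lemma 3.3 says that the partitions are narrow.

We use the Blaschke–Santaló inequality [8]. If $C\subset\mathbb R^D$ is an origin-symmetric convex body with polar $C^\circ=\{\xi:\xi\cdot y\le1\text{ for all }y\in C\}$, then
$$|C|\,|C^\circ|\le\kappa_D^2\le(2\pi e/D)^D.$$
Here $|\cdot|$ is Euclidean volume and $\kappa_D$ is the volume of the unit ball.

**Lemma 5.5.** *In a $c$-balanced dataset, $\eta\le24cd$ or $d\le(3840c)^2$.*

*Proof.* Put $D=d-1$. We may assume $\eta\ge D$, so $N_D(\eta)\le(e\eta/D)^D$. Identify the hull of $\mathcal U$ isometrically with $\mathbb R^D$, with the origin at the centroid. Then $|\mathcal U|=\sqrt d/D!\ge D^{-D}$ and $\mathbb E\|u\|^2=\frac{d-1}{d(d+1)}\le\frac1d$.

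Let $\xi$ be an independent standard Gaussian vector in $\mathbb R^D$, and put $\delta=D/(80\eta)$. For a partition $\Theta$, the interval $\xi\cdot\Theta$ has length at most $\delta$ exactly when $\xi\in\delta C^\circ$, where $C=\overline\Theta-\overline\Theta$. Since $|C|\ge|\Theta|$, this has probability at most
$$(2\pi)^{-D/2}\delta^D|C^\circ|\le(7\delta/D)^D/|\Theta|.$$
Averaging with weights $|\Theta|/|\mathcal U|$, the interval of the user's partition has length at most $\delta$ with probability at most
$$(7\delta/D)^D\,N_D(\eta)/|\mathcal U|\le(7e/80)^D\le1/4.$$
By Chebyshev's inequality, $|\xi\cdot u|>2/\sqrt d$ also has probability at most $1/4$. So with probability at least $1/2$, that interval covers a length of at least $\min\{\delta,1/\sqrt d\}$ within $J=[-3/\sqrt d,3/\sqrt d]$.

Choose $\lambda$ independently and uniformly in $J$. The hyper-plane $\{y:\xi\cdot y=\lambda\}$ then meets the user's partition with probability at least $\frac1{12}\min\{\delta\sqrt d,1\}$. By Lemma 3.3, this probability is at most $2cd/\eta$. Since $\delta\ge d/(160\eta)$, one of the two stated inequalities holds. □

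**Theorem 5.6.** *Under the assumptions of Theorem 5.4,*
$$\mathbb E[Q]\le\gamma+O\big(c\min\{d,c^2\}\,d\log n\big),$$
*with an absolute implied constant. In particular, for constants $c$ and $\gamma$, algorithm* HDIA *solves problem IDT with $O(d\log n)$ expected questions, uniformly in $d$, $n$, $k$ and the diversity constraint.*

*Proof.* If $\eta\le24cd$, use $Q\le\eta$. Otherwise, Lemma 5.5 gives $d=O(\min\{d,c^2\})$, and Theorem 5.4 applies. □

## 6 CONCLUSION

For $c$-balanced datasets, uniform utility vectors and correct answers, we proved the question bound of *HDIA* by following a short path toward each hyper-plane. The bound is linear in $d$ for constant $c$, and linear in $c$ for fixed $d$. Lemma 5.5 also shows that balance is a restrictive assumption in high dimension. We leave open whether the factor $\min\{d,c^2\}$ can be removed when both parameters grow.

## Appendix A EQUAL-SIZE PARTITIONS

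The proof in [1] first treats partitions of equal size and takes their number to be $N_{d-1}(\eta)$. One might try to define balance using the actual number of partitions instead. The guarantee is false under that definition, even for $c=1$. This appendix is not needed for the proofs above.

**Theorem A.1.** *For every constant $\gamma$, there are instances with $d=n$ and $k=1$ in which all partitions are congruent and* HDIA *asks $\Omega(d\log^2n)$ expected questions.*

*Proof.* Let $p_i=(\mathbf 1+e_i)/2$, where $e_i$ is the $i$-th coordinate vector, and impose no diversity constraint. The partitions are the $n!$ orderings of the coordinates of $u$. Fix $u$ and relabel so that $u[1]>\dots>u[n]$. The algorithm cannot stop before asking about the pair $(1,2)$, because exchanging $u[1]$ and $u[2]$ changes the best tuple and no other answer.

Generate the random order by giving each pair an independent uniform time in $[0,1]$. The pair $(i,i+j)$ is fresh unless earlier pairs form an increasing path from $i$ to $i+j$.

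For $j\ge2$, put $x=(\ln j)/(4j)<1/8$. The expected number of such paths completed by time $x$ is
$$x(1+x)^{j-1}\le\tfrac14\,j^{-3/4}\ln j<\tfrac18.$$
Thus, with probability at least $3/4$, by time $x$ the other pairs contain no such path and do not include $(1,2)$. Independently, $(i,i+j)$ arrives by time $x$ with probability $x$. So it is fresh and precedes $(1,2)$ with probability at least $3x/4$.

Let $F$ count the fresh pairs preceding $(1,2)$. Summing over $i\le n/2$ and $2\le j\le n/2$ gives $\mathbb E[F]=\Omega(n\log^2n)$. Every completed batch containing a fresh pair costs at least one question, so $Q\ge F/\gamma-1$. □
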